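# The Information Capacity of Saturated Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The repertoire of a saturated linear network is the list of faces of the hypercube that contain a stationary configuration. We prove that nondegenerate networks with $n$ cells have $3^{(1+o(1))n^3}$ different repertoires, and that the count is the same when only strictly stable configurations are listed. The proof rests on a sharp law for centered networks with Gaussian couplings of order $1/n$. Beyond the threshold at which maximum capacity is lost, the repertoire determines the normalized weights, with high probability, up to an error whose exponential order is the reciprocal of the number of missing configurations.

## 1 Introduction

A cell of a saturated linear network is silent, unsaturated or fully active. A stationary configuration therefore spells a word in three letters. We call the set of these words the repertoire of the network. It records where information can be stored and discards all numerical values.

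Botelho [5] studied how stationary configurations depend on the connecting weights. She proved that a network without input and with finite capacity has at most $3^n-2^n+1$ of them, and she characterized the weights that attain this bound. With constant inputs all $3^n$ faces can be occupied (cf. [6]). These results describe one repertoire, the largest, which is shared by a large open set of weights. We ask how many repertoires there are, and how much a repertoire reveals about the weights.

Abu-Mostafa and St. Jacques [2] measured the information capacity of a network model by the logarithm of the number of distinguishable networks. For binary threshold cells they found the order $n^3$ bits. Zuev's count of threshold functions [14] gives $(1+o(1))n^3$ bits, as in Baldi and Vershynin [4]. Those results count entire update maps, which can be studied one cell at a time. A repertoire retains only fixed points, and its unsaturated cells couple the rows of the weight matrix nonlinearly. The analogous object for threshold-linear networks is described by signs of determinants in [7]. Recovery of weights from input-output behavior is treated in [3], and the loss of stable states under random coupling in [12]. We know of no earlier sharp answer to either of our questions.

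First, we consider networks that fix the center of the cube and have independent Gaussian couplings with standard deviation $c/n$. Maximum capacity is lost at $c=\sqrt{\pi/2}$. For every fixed larger $c$, with high probability, $e^{(\psi+o(1))n}$ faces are empty, and the repertoire determines the couplings to within $e^{-(\psi+o(1))n}$ and no better (Theorem 4.1). The exponent $\psi$ is explicit and runs from $0$ to $\log 3$. This is a statement about information; we give no efficient reconstruction procedure.

Next, we deduce that the repertoires of nondegenerate networks carry $(\log_2 3+o(1))n^3$ bits, also in the input-free model of [5]. With $\beta n$ binary digits per weight they carry $(\min\{\beta,\log_2 3\}+o(1))n^3$ bits (Theorem 5.1). Finally, strictly stable configurations alone attain the constant $\log_2 3$ (Theorem 5.2). Thus there are far more sets of stable storage places than there are threshold networks of the same size.

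The upper bounds use Warren's theorem [13]. The second moment computation in Section 3 is in the spirit of work on number partitioning [10]. The last construction uses washout filters [1] and the separation of time scales of Fisher and Fuller [8].

## 2 Basic Definitions and Notation

A network with $n$ cells is a map
$$T(x)=\sigma(Wx+b)$$
of $[0,1]^n$, where $W=[\omega_{ij}]$ and $\sigma(t)=\min\{1,\max\{0,t\}\}$ acts on each coordinate. The model of [5] has $b=0$. A *word* $\tau\in\{-1,0,1\}^n$ labels the open face on which $x_i=0$, $0<x_i<1$ or $x_i=1$ according as $\tau_i=-1$, $0$ or $1$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Sets used as subscripts select subvectors and submatrices.

**Definition 2.1** *The **repertoire** of $T$ is the set of words whose faces contain a fixed point. A fixed point $x$ is **strictly stable** if no coordinate of $Wx+b$ equals $0$ or $1$ and the principal submatrix of $W$ on the unsaturated cells has spectral radius less than $1$. The words of these points form the **stable repertoire**. The network is **nondegenerate** if all principal minors of $W-I$ are nonzero.*

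A nondegenerate network has at most one fixed point in each open face. Its capacity in the sense of [5] is the size of its repertoire.

A network is *centered* if it fixes the center of the cube. For such networks we always replace $x$ by $2x-(1,\dots,1)$. The map then becomes $x\mapsto Wx$ followed by truncation to $[-1,1]^n$, and $x$ is fixed exactly when
$$((W-I)x)_i=0\ \text{ if }|x_i|<1,\qquad x_i((W-I)x)_i\ge0\ \text{ if }|x_i|=1. \tag{1}$$
Multiplying a row of $W-I$ by a positive number does not affect (1). We remove this ambiguity as follows.

**Definition 2.2** *If a centered network has all $\omega_{ii}>1$, its **coupling matrix** $A$ has zero diagonal and entries $a_{ij}=\omega_{ij}/(\omega_{ii}-1)$ for $j\ne i$. We denote its repertoire by $\mathrm{Rep}(A)$.*

All coupling matrices and all their perturbations have zero diagonal.

**Example:** Take $n=2$, $a_{12}=a$ and $a_{21}=0$. For $|a|<1$ all nine words occur. For $a>1$ only $\pm(1,1)$ and the three words ending in $0$ remain.

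Suppose that $\|A\|\le1/2$ and put $G=I+A$. For a word $\tau$ with zero set $S$, let $x(\tau)$ be the unique vector that equals $\tau$ outside $S$ and satisfies $(Gx)_S=0$. For $i\notin S$ put
$$f_i(\tau)=(Gx(\tau))_i .$$
By (1), $\tau\in\mathrm{Rep}(A)$ if and only if $|x_k(\tau)|<1$ for $k\in S$ and $\tau_if_i(\tau)\ge0$ for $i\notin S$. Notice that $x(\tau)$ depends only on the rows of $A$ in $S$.

Given $i\notin S$, let $R$ be the complement of $S\cup\{i\}$. Define a row vector $u=u^S$ by
$$u_i=1,\qquad u_S=-A_{iS}G_{SS}^{-1},\qquad u_R=0 .$$
Then $(uG)_S=0$. We set $z=z^S=(uG)_R$ and $s=(uG)_i$.

**Lemma 2.1** *Let $\|A\|\le1/2$.*

*(a) We have $f_i(\tau)=z\cdot\tau_R+s\tau_i$ and $s\ge1/2$.*

*(b) The signs of all the numbers $f_i(\tau)$ determine $\mathrm{Rep}(A)$.*

*(c) The derivative of $f_i(\tau)$ in the direction of a matrix $\Delta$ is $\dot f_i(\tau)=u\Delta x(\tau)$. The first two derivatives of $x(\tau)$ and $f_i(\tau)$ with respect to $A$ have norm $O(\sqrt n)$.*

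**Proof:** Since $(Gx)_S=0$, we have $f_i=uGx$. Also $s=1-A_{iS}G_{SS}^{-1}A_{Si}$ and $\|G_{SS}^{-1}\|\le2$. This proves (a).

If the $i$-th letter is replaced by $0$, the same identity gives $x_i=-z\cdot\tau_R/s$. Hence $|x_i|<1$ exactly when $\tau_if_i>0$ for both choices $\tau_i=\pm1$. This proves (b).

The derivative $\dot x$ is supported on $S$, and $\Delta x+G\dot x$ vanishes on $S$. Therefore $\dot f_i=u(\Delta x+G\dot x)=u\Delta x$. The bounds follow by differentiating $x_S=-G_{SS}^{-1}(A\tau)_S$. $\diamondsuit$

## 3 Networks Just Below Maximum Capacity

Let the off-diagonal entries of $A$ be independent $N(0,c^2/n^2)$ variables, where $c>c_*=\sqrt{\pi/2}$ is fixed. We show that every direction in weight space leads, after an exponentially short distance, to the creation or loss of a stationary configuration.

Let $\Sigma_2=\{-1,1\}$ and $\Sigma_3=\{-1,0,1\}$. With $g$ a standard Gaussian variable, define
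$$\psi_q(c)=\min_{\theta\ge0}\Big\{\mathbb E\log\sum_{t\in\Sigma_q}e^{\theta gt}-\frac\theta c\Big\},\qquad q=2,3. \tag{2}$$
The expectation is strictly convex in $\theta$, and its derivative increases from $0$ to $\mathbb E|g|=1/c_*$. So the minimum is attained. Its value is the mean entropy of the law proportional to $e^{\theta gt}$, and is therefore positive. The function $\psi_q$ is continuous, tends to $0$ as $c\downarrow c_*$, and tends to $\log q$ as $c\to\infty$.

Throughout this section we fix $q$, write $\psi=\psi_q(c)$, fix $0<\varepsilon<\psi$, and put
$$\rho=e^{-(\psi-\varepsilon)n},\qquad w=n^{-100}.$$
We also fix a nonrandom set $\mathcal E$ of at most $1/\rho$ words that we agree not to use. It will be empty except in Section 5.1.

An event is *very likely* if its probability is $1-o(1/n)$. Standard Gaussian estimates show that, very likely, $\|A\|=O(n^{-1/2})$ and all entries are $O(\sqrt{\log n}/n)$. Then, uniformly in $\tau$ and $i$,
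$$|x(\tau)-\tau|=O(1),\quad |Ax(\tau)-A\tau|=O(n^{-1/2}),\quad |z-A_{iR}|=O(1/n),\quad s=1+O(1/n). \tag{3}$$

Until Theorem 3.1 we fix a cell $i$, consider only words in $\Sigma_q^n$ with $\tau_i=-1$, and write $f=f_i$. Split the $i$-th row of $A$ as
$$a=a^\circ+\xi ,$$
where the summands are independent centered Gaussian vectors and the coordinates $\xi_j$, $j\neq i$, are independent with standard deviation $n^{-6/5}$. Let $\mathcal F$ denote the information in $a^\circ$ and in the other rows. Every $x(\tau)$ is determined by $\mathcal F$, and very likely
$$f(\tau)=a\cdot x(\tau)-1=a^\circ\cdot\tau-1+O(n^{-1/5})\quad\text{for all }\tau. \tag{4}$$

Let $\mu$ be the product probability measure on words proportional to $\exp(\lambda n\,a^\circ\cdot\tau)$, with $\lambda$ chosen so that $a^\circ\cdot\tau$ has mean $1$. Apply the law of large numbers, with its exponential tail bounds, to the logarithm of the normalizing constant and to its derivative. Very likely $\lambda$ exists, $c\lambda$ is within $o(1)$ of the minimizer in (2), and
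$$\mu(\tau)=\exp\{-(\psi+o(1))n+\lambda n(a^\circ\cdot\tau-1)\}. \tag{5}$$
In particular,
$$\#\{\tau:\ a^\circ\cdot\tau\ge1-n^{-1/10}\}\le e^{(\psi+o(1))n}. \tag{6}$$

Let $X$ be the set of words outside $\mathcal E$ such that
$$|a^\circ\cdot\tau-1|\le n^{-1/10},\qquad |(Ax(\tau))_k|\le1/4\ \text{ for all }k\ne i .$$
This set is determined by $\mathcal F$. A word of $X$ belongs to $\mathrm{Rep}(A)$ exactly when $f(\tau)\le0$.

For a fixed word and $k\ne i$, the event $|(A\tau)_k|>1/5$ has exponentially small probability and is independent of $a^\circ$. By Markov's inequality and (3)–(5), very likely
$$\mu\{\tau\notin X:\ |f(\tau)|\le w\}\le e^{-\Omega(n)}. \tag{7}$$

Fix a smooth function $\varphi\ge0$ with integral $1$ and support in $(0,1)$, and let $\hat\varphi(t)=\int\varphi(y)e^{-\mathrm ity}dy$. For $t\ne0$ and a function $h$ on words, put
$$\varphi_t(y)=|t|^{-1}\varphi(y/t),\qquad \langle h\rangle_t=\sum_{\tau\in X}\mu(\tau)h(\tau)\varphi_t(f(\tau)).$$
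We first study these sums for $t=w$, and then pass to $t=\pm\rho$.

Under $\mu$, given the zero set $S$, the letters in $R$ are independent signs. Their means are $m_j=\tanh(\lambda na_j^\circ)$ and their variances are $v_j=1-m_j^2\ge n^{-o(1)}$. Put
$$d=s-z\cdot m,\qquad V=\sum_{j\in R}v_jz_j^2,$$
$$\Theta=\sum_{j,k\in R}\int_{|t|>n^{0.9}}|\hat\varphi(wt)|\prod_{l\in R\setminus\{j,k\}}(1-v_l\sin^2tz_l)^{1/2}\,dt .$$

**Definition 3.1** *A set $S$ not containing $i$ is **regular** if the following hold, where $C_1$ is a sufficiently large constant:*

*(i) $\#R\ge n/2$ and $|d|\le C_1n^{-1/2}$;*

*(ii) $\Theta\le1$ and $|z_j|\ge n^{-6}$ for all $j\in R$.*

Very likely, three quarters of the indices have $n|a_j|$ and $v_j$ bounded below by a positive constant. Thus (3) gives $V\asymp1/n$ for all regular sets. We call two sets not containing $i$ *neighbors* if they differ in at most two cells.

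**Lemma 3.1** *The following is very likely. If $q=2$, the empty set is regular. If $q=3$, then with $\mu$-probability at least $1/2$ all neighbors of the zero set are regular.*

**Proof:** Each letter vanishes with $\mu$-probability at most $1/3$. By (3),
$$d=1-\sum_{j\in R}a_jm_j+O(n^{-1/2}).$$
The sum has $\mu$-variance $O(1/n)$. Its $\mu$-mean is $1+\xi\cdot\mathbb E_\mu\tau$, which is very likely $1+o(n^{-1/2})$. Changing two cells alters it by $o(n^{-1/2})$. Chebyshev's inequality gives (i) for all neighbors with $\mu$-probability at least $3/4$.

Now fix $S$ with $\#R\ge n/2$. Given $\mathcal F$ and $\xi_S$, the numbers $z_j$ are independent Gaussian variables with standard deviation $n^{-6/5}$. The probability that some $|z_j|<n^{-6}$ is $O(n^{-3.8})$. For $|t|>n^{0.9}$,
$$\mathbb E\sin^2tz_l\ge\tfrac12\big(1-e^{-2t^2n^{-2.4}}\big)\ge\tfrac12n^{-0.6}.$$
Hence the conditional mean of $\Theta$ is at most $O(n^2/w)\exp(-n^{0.4-o(1)})$. So (ii) fails with conditional probability $O(n^{-3.8})$.

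A set has at most $n^2$ neighbors, and $\mu$ is determined by $\mathcal F$. By Markov's inequality, except with probability $O(n^{-1.8})$, failures of (ii) remove $\mu$-mass at most $1/4$. $\diamondsuit$

**Lemma 3.2** *Very likely, for every regular $S$ and every vector $\gamma$ indexed by $R$,*
$$\mathbb E_\mu\big[(\gamma\cdot\tau_R)^2\varphi_w(f)\mid S\big]\ge|\gamma|^2 .$$

**Proof:** Here $f=z\cdot\tau_R-s$. By Fourier inversion the left side equals
$$\frac1{2\pi}\int\hat\varphi(wt)\,\mathbb E_\mu\big[(\gamma\cdot\tau_R)^2e^{\mathrm itf}\mid S\big]\,dt .$$
Expanding the square shows that $|t|>n^{0.9}$ contributes at most $\Theta|\gamma|^2\le|\gamma|^2$ in absolute value.

For $|t|\le n^{0.9}$ all $tz_j$ are $o(1)$. Let $\Phi(t)$ be the conditional characteristic function of $f$, and let $m_j(t)=\tanh(\lambda na_j^\circ+\mathrm itz_j)$. By independence, the expectation in the integral is
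$$\Phi(t)\Big[(\gamma\cdot m(t))^2+\sum_j\gamma_j^2\big(1-m_j(t)^2\big)\Big].$$
In this range $|\Phi(t)|\le e^{-Vt^2/4}$, so $|t|>\sqrt n\log n$ contributes $o(|\gamma|^2)$.

Put $\kappa=V^{-1}\sum_jv_jz_j\gamma_j$. For $|t|\le\sqrt n\log n$, Taylor's formula gives
$$\hat\varphi(wt)\Phi(t)=e^{-\mathrm itd-Vt^2/2}\big(1+O(n^{-0.4})\big),$$
$$\gamma\cdot m(t)=\gamma\cdot m+\mathrm it\kappa V+O(n^{-0.4}|\gamma|),\qquad 1-m_j(t)^2=v_j+O(n^{-0.4}).$$
Let $p$ be the density of $N(0,V)$ at $d$. Regularity gives $p\asymp\sqrt n$. Set $\zeta=\gamma-\kappa z$ and $\alpha=\gamma\cdot m+\kappa d$. Evaluating the Gaussian integrals, this range contributes
$$p\Big[\alpha^2+\sum_jv_j\zeta_j^2+O(n^{-0.3})\big(|\gamma|^2+(\gamma\cdot m)^2\big)\Big]. \tag{8}$$

Since $\alpha=\zeta\cdot m+\kappa s$, we have $|\kappa|\le2(|\alpha|+\sqrt n|\zeta|)$. Both $|z|$ and $|d|$ are $O(n^{-1/2})$. Consequently $|\gamma|$ and $|\gamma\cdot m|$ are $O(|\alpha|+|\zeta|)$. As $v_j\ge n^{-o(1)}$, the error in (8) is negligible, and (8) is at least $n^{1/2-o(1)}|\gamma|^2$. $\diamondsuit$

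A *direction* is a matrix $\Delta$ with zero diagonal and $\|\Delta\|=1$. Put $\Gamma=\Delta G^{-1}$.

**Definition 3.2** *For $q=2$, cell $i$ **sees** $\Delta$ if the $i$-th row of $\Delta$ has norm at least $n^{-2}$. For $q=3$, it sees $\Delta$ if $|\Gamma_{lj}|\ge n^{-2}$ for some $j\ne i$ and $l\ne j$.*

Every direction is seen by some cell. This is clear for $q=2$. For $q=3$, let $M$ be the largest absolute value of an off-diagonal entry of $\Gamma$. The identity
$$0=\Delta_{jj}=\Gamma_{jj}+\sum_{k\ne j}\Gamma_{jk}a_{kj}$$
gives $\Gamma_{jj}=O(M)$. Thus $1=\|\Gamma G\|=O(nM)$, and cell $1$ or cell $2$ sees $\Delta$.

**Lemma 3.3** *Very likely, $\langle\dot f^2\rangle_w\ge n^{-21}$ for every direction seen by cell $i$.*

**Proof:** If $q=2$, then $\dot f=(\Delta\tau)_i$. The assertion follows from Lemmas 3.1 and 3.2 and from (7).

Let $q=3$. Eliminating the coordinates in $S\cup\{i\}$ gives $(Gx)_R=C\tau_R+O(|f|)$, where $C=I+O(n^{-1/2})$ is the Schur complement in $G$ of that block. Since $\dot f=u\Gamma Gx$,
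$$\dot f=\gamma^S\cdot\tau_R+O(|f|),\qquad \gamma^S=(u^S\Gamma)_R\,C. \tag{9}$$

Suppose that all neighbors of $S$ are regular. We claim that one of them, $S'$, has $|\gamma^{S'}|\ge n^{-9}$.

Choose $j,l$ as in Definition 3.2 and let $S_0=S\setminus\{j\}$. On row vectors $y$ with $y_j=0$, define
$$\pi(y)_k=\begin{cases}(yG)_k&\text{if }k\in S_0,\\ y_k&\text{if }k\notin S_0.\end{cases}$$
This map differs from the identity by $O(n^{-1/2})$. Write $e_k$ for the coordinate vectors. For $k\ne i,j$, let $S_k$ be obtained from $S_0$ by adding or removing $k$. The definition of $u$ gives
$$\pi(u^{S_0})=e_i,\qquad \pi(u^{S_k})=e_i+t_ke_k$$
for some numbers $t_k$. If $k\in S_0$, then $t_k=z^{S_k}_k$. Otherwise $y=u^{S_k}-u^{S_0}$ satisfies $(yG)_k=-z^{S_0}_k$, so $|t_k|=|\pi(y)|\ge|z_k^{S_0}|/4$. In both cases $|t_k|\ge n^{-6}/4$.

It follows that $e_l$ is a combination of $u^{S_0}$ and the $u^{S_k}$ whose coefficients have absolute sum $O(n^{6.5})$. Multiply this combination by the $j$-th column of $\Gamma$. One of these sets $S'$ must satisfy $|(u^{S'}\Gamma)_j|\ge2n^{-9}$. It is a neighbor of $S$ and does not contain $j$, so the claim follows.

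Each letter other than the $i$-th vanishes with $\mu$-probability between $n^{-o(1)}$ and $1/3$. Neighbors therefore have probabilities within a factor $n^{o(1)}$ of each other. By Lemma 3.1, regular sets with $|\gamma^{S'}|\ge n^{-9}$ have total mass at least $n^{-2-o(1)}$. Now Lemma 3.2, (9) and (7) give
$$\langle\dot f^2\rangle_w\ge n^{-20-o(1)}-O(w)\ge n^{-21}.\quad\diamondsuit$$

**Lemma 3.4** *Very likely, for every direction and for $r=0,1,2$,*
$$\big|\langle\dot f^{\,r}\rangle_{\pm\rho}-\langle\dot f^{\,r}\rangle_w\big|\le n^{-30}.$$

**Proof:** Condition on $\mathcal F$, and omit the $i$-th coordinate from words and from the vectors $x(\tau)$.

Two distinct words $\tau,\tau'\in X$ are nonzero and are not opposite, because their products with $a^\circ$ are positive. They are therefore linearly independent and have a $2\times2$ minor of absolute value at least $1$. Passing to $x(\tau),x(\tau')$ changes only zero entries, by at most $1/4$. The minor remains at least $3/4$ in absolute value. Hence the Gram matrix of these two vectors has least eigenvalue at least $1/(4n)$.

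Thus $(f(\tau),f(\tau'))$ has a Gaussian density with Lipschitz constant $O(n^6)$. The function $K=\varphi_{\pm\rho}-\varphi_w$ has integral $0$, has $L^1$ norm at most $2$, and is supported in $[-w,w]$. It follows that
$$\mathbb E\big[K(f(\tau))K(f(\tau'))\big]=O(n^6w),\qquad \mathbb E\big[K(f(\tau))^2\big]=O(n^{6/5}/\rho).$$
By (5), $\sum_X\mu(\tau)^2\le e^{-(\psi-o(1))n}$. So every function $h$ determined by $\mathcal F$ and bounded by $4$ on $X$ satisfies
$$\mathbb E\big(\langle h\rangle_{\pm\rho}-\langle h\rangle_w\big)^2=O(n^6w)+e^{-(\varepsilon-o(1))n}=O(n^{-94}).$$
The difference exceeds $n^{-40}$ in absolute value with probability $O(n^{-14})$.

To treat all directions at once, write
$$\dot f(\tau)=\sum_l\Delta_{il}\,x_l(\tau)-\sum_{j,k,l}a_{ij}\Delta_{kl}\,(G_{SS}^{-1})_{jk}\,x_l(\tau),$$
where $l$ runs over all cells and $G_{SS}^{-1}$ is extended by zeros. The $O(n^3)$ functions $x_l$ and $(G_{SS}^{-1})_{jk}x_l$ are determined by $\mathcal F$ and bounded by $2$ on $X$. Their coefficients do not depend on $\tau$ and have absolute value at most $1$. Apply the preceding estimate to the $O(n^6)$ products of at most two of these functions, and sum. $\diamondsuit$

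**Theorem 3.1** *With probability tending to $1$, for every direction $\Delta$ there are a cell $i$ and a word $\tau\in\Sigma_q^n\setminus\mathcal E$ with $\tau_i=-1$ such that*

*(a) $0<|f_i(\tau)|<\rho$, and $|(Ax(\tau))_k|\le1/4$ for $k\ne i$;*

*(b) $\dot f_i(\tau)$ has the sign opposite to that of $f_i(\tau)$, and $|\dot f_i(\tau)|\ge n^{-130}$.*

**Proof:** With probability tending to $1$ the Lemmas hold for all cells simultaneously. Take a cell that sees $\Delta$, put $\eta=n^{-130}$, and suppose that no word of $X$ works. Then $\dot f>-\eta$ on the words counted by $\langle\cdot\rangle_\rho$, and $\dot f<\eta$ on those counted by $\langle\cdot\rangle_{-\rho}$.

Lemma 3.4 gives $\langle1\rangle_{\pm\rho}=O(1/w)$ and
$$\langle|\dot f|\rangle_\rho\le\langle\dot f\rangle_\rho+2\eta\langle1\rangle_\rho\le\langle\dot f\rangle_{-\rho}+2n^{-30}+O(\eta/w)\le O(n^{-30}).$$
Since $|\dot f|=O(\sqrt n)$, we obtain $\langle\dot f^2\rangle_\rho=O(n^{-29})$. This contradicts Lemmas 3.3 and 3.4. $\diamondsuit$

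**Corollary 3.1** *With probability tending to $1$, every coupling matrix $A'$ with*
$$2n^{130}\rho\le\|A'-A\|\le n^{-131}$$
*satisfies $\mathrm{Rep}(A')\setminus\mathcal E\ne\mathrm{Rep}(A)\setminus\mathcal E$.*

**Proof:** Apply Theorem 3.1 to the direction of $A'-A$. By Lemma 2.1(c) and Taylor's formula, $f_i(\tau)$ has opposite signs at $A$ and $A'$. Also $|(A'x'(\tau))_k|\le1/2$ for $k\ne i$, where $x'(\tau)$ is computed from $A'$. So $\tau$ belongs to exactly one of the two repertoires. $\diamondsuit$

## 4 Networks with the Same Repertoire

Corollary 3.1 compares $A$ only with nearby matrices. A distant network might exclude the same words through different cells. The vertices of the cube suffice to rule this out.

**Lemma 4.1** *Let $c>c_*$ and $0<\varepsilon<\psi_2(c)$. With probability tending to $1$, every centered network with the same stationary vertices as $A$ has all self-connecting weights greater than $1$, and its coupling matrix satisfies*
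$$\|A'-A\|\le n^{130}e^{-(\psi_2(c)-\varepsilon)n}.$$

**Proof:** Let $W'$ be the weight matrix of such a network and put $G'=W'-I$. A vertex $x$ *violates row $k$* if $x_k(G'x)_k<0$. In that case $-x$ also violates row $k$.

We first observe that two vertices $x,x'$ cannot both violate row $k$ if
$$x_k=x_k',\qquad \max_l\big|\tfrac12(A(x+x'))_l\big|\le3/4. \tag{10}$$
Indeed, choose each coordinate of a vertex $y$ at random from $x$ or $x'$, and put $y'=x+x'-y$. The rows of $A$ have norm $O(n^{-1/2})$. By Hoeffding's inequality, some choice puts all coordinates of $Ay$ and $Ay'$ in $(-1,1)$. Then $y,y'$ are stationary for both networks and $y_k=y'_k=x_k$. Adding their inequalities gives $x_k(G'(x+x'))_k\ge0$, as required.

Call a vertex *$i$-critical* if
$$x_i=-1,\qquad 1<(Ax)_i\le1.1,\qquad |(Ax)_k|\le1/4\ \text{ for }k\ne i.$$
Such a vertex is not stationary, so it violates some row.

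The absolute row sums of $A$ tend to $c/c_*>1$, and its entries are $o(1)$. Using row $i$ alone, we can choose a vertex with $x_i=-1$ and $(Ax)_i=1+\delta+o(1)$, for a small fixed $\delta>0$. By independence, the other coordinates of $Ax$ are very likely $o(1)$. This vertex is $i$-critical and remains so if any one coordinate $k\ne i$ is reversed.

Let $K_i$ be the nonempty set of rows violated by $i$-critical vertices. Suppose that $x$ is $i$-critical, $x'$ is $j$-critical and $i\ne j$. For every $k$, one of the pairs $(x,x')$ and $(x,-x')$ satisfies (10). Hence the $n$ sets $K_i$ are disjoint, and each consists of one row.

If $K_i=\{k\}$ with $k\ne i$, take $i$-critical vertices $x,x'$ with $x_k\ne x'_k$. Then $x$ and $-x'$ violate row $k$ and satisfy (10), which is impossible. Therefore every $i$-critical vertex violates row $i$.

With probability tending to $1$, all vertices differing from $(1,\dots,1)$ in at most two cells are stationary. Using both values of $y_i$, we get
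$$G'_{ii}\ge\Big|\sum_{j\ne i}G'_{ij}y_j\Big|$$
for every vertex $y$ with at most one negative coordinate. If $G'_{ii}=0$, the whole row would vanish and could not be violated. Thus $G'_{ii}>0$, and we may normalize $G'=I+A'$.

Finally, suppose that $\|A'-A\|$ exceeds the stated bound. On vertices $f_i$ is an affine function of the coupling matrix. Theorem 3.1 with $q=2$ gives a vertex at which $f_i$ has opposite signs for $A$ and $A'$. If $f_i<0$ for $A$, the vertex is stationary for $A$ but not for $A'$. If $f_i>0$ for $A$, it is $i$-critical but does not violate row $i$. Both cases are impossible. $\diamondsuit$

**Theorem 4.1** *Fix $c>0$, and let the off-diagonal entries of $A$ be independent $N(0,c^2/n^2)$ variables. If $c<\sqrt{\pi/2}$, the capacity is $3^n$ with probability tending to $1$. If $c>\sqrt{\pi/2}$, put*
$$\psi=\min_{\theta\ge0}\big\{\mathbb E\log(1+2\cosh\theta g)-\theta/c\big\}.$$
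*Then for every $\varepsilon>0$ the following hold with probability tending to $1$.*

*(a) The number of words missing from $\mathrm{Rep}(A)$ lies between $e^{(\psi-\varepsilon)n}$ and $e^{(\psi+\varepsilon)n}$.*

*(b) Every coupling matrix with $\|A'-A\|\le e^{-(\psi+\varepsilon)n}$ has the same repertoire as $A$.*

*(c) Every centered network with the same repertoire as $A$ has all self-connecting weights greater than $1$, and its coupling matrix satisfies $\|A'-A\|\le e^{-(\psi-\varepsilon)n}$.*

**Proof:** If $c<c_*$, all absolute row sums are less than $1$ with probability tending to $1$. For $x=x(\tau)\ne0$, the equations $x_k=-(Ax)_k$ on $S$ show that the largest $|x_k|$ occurs outside $S$. Hence all $|(Ax)_k|<1$, and (1) holds. Every word occurs.

Let $c>c_*$, and use Section 3 with $q=3$.

(a) A missing word has $|(Ax(\tau))_i|\ge1$ for some $i$. By (3), the vector $a^\circ$ of that row satisfies $|a^\circ\cdot\tau|\ge1-O(n^{-1/5})$. The upper bound follows from (6).

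For the lower bound, apply Lemma 3.3 to any direction and a cell that sees it. Since $\dot f^2\varphi_w(f)=O(n/w)$, the words of $X$ with $f>0$ have mass at least $n^{-130}$. All of them are missing, and each has mass $e^{-(\psi+o(1))n}$ by (5).

(b) As $f_i(-\tau)=-f_i(\tau)$, it suffices to consider $\tau_i=-1$. By (4), $|f_i(\tau)|\le w$ is possible only if $|a^\circ\cdot\tau-1|\le n^{-1/10}$. There are at most $e^{(\psi+o(1))n}$ such words, and for each the conditional density of $f_i(\tau)$ given $\mathcal F$ is at most $n^{6/5}$. A union bound gives
$$\min_{i,\tau}|f_i(\tau)|\ge e^{-(\psi+\varepsilon/2)n}$$
with probability tending to $1$. Now apply Lemma 2.1(b) and (c).

(c) Lemma 4.1 shows that $A'$ is defined and that $\|A'-A\|\le n^{-131}$. We may assume $\varepsilon<\psi$. Corollary 3.1, with $\varepsilon/2$ in place of $\varepsilon$, completes the proof. $\diamondsuit$

## 5 Networks with Different Repertoires

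We use Warren's theorem [13] in the form that allows zeros [9]: if $m\ge p$, then $m$ real polynomials of degree at most $D$ in $p$ variables have at most $(8eDm/p)^p$ sign vectors in $\{-,0,+\}^m$.

**Theorem 5.1** *The number of repertoires of nondegenerate networks with $n$ cells is*
$$3^{(1+o(1))n^3}.$$
*The same holds among centered networks and among networks without input.*

*Fix $\beta>0$ and put $B=\lceil\beta n\rceil$. Nondegenerate networks whose weights and inputs are multiples of $2^{-B}$ in $[-2,2]$ have*
$$2^{(\min\{\beta,\log_23\}+o(1))n^3}$$
*different repertoires.*

**Proof:** By Cramer's rule, the occupation of a face in a nondegenerate network is decided by the signs of at most $2n+1$ polynomials of degree at most $n+1$ in the $n^2+n$ parameters. Warren's theorem bounds the number of repertoires by $3^{n^3+O(n^2)}$.

Fix $c>c_*$ and $\varepsilon>0$. Consider the matrices that satisfy the conclusions of Theorem 4.1, have $\|A\|\le1/4$, and have all row sums in $[-1,1]$. They have probability at least $1/2$ and define nondegenerate networks $W=2I+A$.

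By part (c), those with a given repertoire lie in a cube of dimension $n^2-n$ and side $2e^{-(\psi-\varepsilon)n}$. The Gaussian density is at most $n^{n^2}$. Hence they have at least
$$e^{(\psi-\varepsilon-o(1))n^3} \tag{11}$$
different repertoires. Letting $c\to\infty$ and $\varepsilon\to0$ proves the lower bound for centered networks.

To remove the input, return to the unit cube, add a cell with update $x_0\mapsto\sigma(2x_0)$, and replace $b$ by $bx_0$. The new network is nondegenerate, and its repertoire on the facet $x_0=1$ is the old one.

For the last assertion, there are at most $(2^{B+2}+1)^{n^2+n}$ admissible networks. Together with the first bound, this gives the upper estimate.

Conversely, choose $c$ and a small $\varepsilon$ so that $\psi+\varepsilon$ is just below $\min\{\beta\log2,\log3\}$. Round the matrices counted in (11) to multiples of $2^{1-B}$. By Theorem 4.1(b), their repertoires do not change. The resulting centered networks are nondegenerate, and their weights and inputs $b_i=-\frac12(1+\sum_ja_{ij})$ are admissible. $\diamondsuit$

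### 5.1 Stable Configurations

In the networks used so far, only vertices can be strictly stable. We now add a few cells that stabilize many faces without moving their stationary configurations.

Call a real square matrix *positive* if its symmetric part is positive definite. Inverses, principal submatrices and Schur complements of positive matrices are positive. So is $UMU^{\mathsf T}$ when $M$ is positive and $U$ is invertible. The eigenvalues of a positive matrix have positive real parts.

**Lemma 5.1** *Suppose that $\|A\|\le1/2$ and that no $f_i(\tau)$ vanishes. Partition the cells into $L$ blocks, each with at least $r$ cells. There is a centered network with $r$ additional cells such that, for every word $\tau$ with exactly $r$ zeros in each block, $(\tau,0,\dots,0)$ is in its stable repertoire if and only if $\tau\in\mathrm{Rep}(A)$.*

**Proof:** Write $x_\ell$ for the state of block $\ell$ and $y$ for that of the new cells. Choose matrices $U_\ell$ with one row per cell of block $\ell$, with $r$ columns, and with all $r\times r$ minors nonzero. Vandermonde matrices will do. For positive constants to be chosen, put
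$$v=\sum_\ell\kappa_\ell U_\ell^{\mathsf T}x_\ell-\kappa y .$$
Let $J$ be the matrix of the linear map of $(x,y)$ with components
$$(Gx)_\ell+(-1)^\ell\kappa_\ell U_\ell v\quad(1\le\ell\le L),\qquad (-1)^Lv .$$
The network will have weights $I+DJ$, where $D$ is diagonal with positive entries.

Once the $\kappa_\ell$ are chosen, take $\kappa$ so large that $v=0$ puts $y$ in $(-1,1)^r$ for every $x$ in the cube. If all new cells are unsaturated, stationarity forces $v=0$, and the remaining conditions are those of $A$. Thus $(\tau,0,\dots,0)$ occurs exactly when $\tau\in\mathrm{Rep}(A)$. All inequalities at saturated cells are strict.

Fix a word with $r$ zeros per block, and restrict all matrices to the unsaturated cells. Each $U_\ell$ is now square and invertible. Let $P_1,\dots,P_{L+1}$ be the successive pivots in block Gaussian elimination of $J$. We choose the constants so that every $-P_\ell$ is positive.

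To compute the pivots, treat $v$ as an extra variable with row $-v+\sum_\ell\kappa_\ell U_\ell^{\mathsf T}x_\ell-\kappa y$. Eliminating $v$ recovers $J$, and Schur complements do not depend on the order of elimination. Eliminating $x_1,\dots,x_{\ell-1}$ first leaves on $(v,x_\ell)$ the matrix
$$\begin{bmatrix}M_{\ell-1}&\kappa_\ell U_\ell^{\mathsf T}+O(1)\\ (-1)^\ell\kappa_\ell U_\ell+O(1)&H_\ell\end{bmatrix}.$$
Here $M_0=-I$, the matrix $H_\ell$ is a Schur complement in a principal submatrix of $G$ and is positive, and the $O(1)$ terms do not depend on $\kappa_\ell$. Therefore
$$P_\ell=-(-1)^\ell\kappa_\ell^2U_\ell M_{\ell-1}^{-1}U_\ell^{\mathsf T}+O(\kappa_\ell),\qquad M_\ell=-(-1)^\ell\kappa_\ell^2U_\ell^{\mathsf T}H_\ell^{-1}U_\ell+O(\kappa_\ell).$$

Suppose that $(-1)^\ell M_{\ell-1}$ is positive, as it is for $\ell=1$. For large $\kappa_\ell$, both $-P_\ell$ and $(-1)^{\ell+1}M_\ell$ are then positive. There are finitely many words, so one choice serves them all. The last pivot is $P_{L+1}=(-1)^L\kappa M_L^{-1}$, whose negative is also positive.

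Let $D_t$ equal $t^\ell I$ on block $\ell$, for $1\le\ell\le L+1$. In $\det(J-t^\ell\nu D_t^{-1})$, multiply each block row $k>\ell$ by $t^{k-\ell}$ and let $t\downarrow0$. The limit is a nonzero constant times a power of $\nu$ times $\det(P_\ell-\nu I)$. Hence the eigenvalues of $D_tJ$ are $t^\ell(\nu+o(1))$, where $1\le\ell\le L+1$ and $\nu$ runs over the eigenvalues of $P_\ell$.

For small $t$ they all have negative real parts. For small $\eta>0$, the matrix $I+\eta D_tJ$ then has spectral radius less than $1$, for all the words at once. Take $D=\eta D_t$. $\diamondsuit$

**Theorem 5.2** *The number of stable repertoires of networks with $n$ cells is $3^{(1+o(1))n^3}$. The same holds among networks without input.*

**Proof:** By the Schur–Cohn criterion [11], whether all roots of a monic real polynomial of degree $k$ lie in the open unit disk is decided by the signs of $k$ polynomials of degree at most $2k$ in its coefficients. Together with Cramer's rule, this shows that membership of a word in the stable repertoire is decided by $O(n)$ polynomials of degree $O(n^2)$ in the parameters. Warren's theorem gives the upper bound $3^{n^3+O(n^2\log n)}$.

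For the lower bound, fix a large integer $L$, put $\delta=1/L$, and divide $n=Lm$ cells into $L$ equal blocks. Let $\mathcal E$ be the set of words for which the number of zeros in some block lies outside $[(1/3-\delta)m,(1/3+\delta)m]$. Hoeffding's inequality gives $\#\mathcal E\le3^ne^{-\delta'n}$ for some $\delta'>0$ and all large $n$. Take a small $\varepsilon<\delta'/2$, and take $c$ with $\psi=\psi_3(c)>\log3-\varepsilon$. Then $\#\mathcal E\le1/\rho$, so Corollary 3.1 applies.

Call $A$ *good* if it satisfies the conclusion of that Corollary, has $\|A\|\le1/2$, and has no vanishing $f_i(\tau)$. The last condition holds almost surely, since $f_i(\tau)$ is a rational function equal to $\tau_i$ at $A=0$. Good matrices have probability at least $1/2$.

Add $\lceil2\delta m\rceil$ uncoupled cells to each block and put $r=\lfloor(1/3+\delta)m\rfloor$. Extend each word outside $\mathcal E$, in a fixed way, to a word with exactly $r$ zeros per block. Lemma 5.1 assigns to every good $A$ a network whose stable repertoire determines $\mathrm{Rep}(A)\setminus\mathcal E$. These networks have a common size, at most $(1+3\delta)n$.

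Divide $[-1,1]^{n^2-n}$ into $n^{O(n^2)}$ cubes of diameter at most $n^{-131}$ in operator norm. In each cube, good matrices with the same $\mathrm{Rep}(A)\setminus\mathcal E$ are within $2n^{130}\rho$ of one another. The volume argument for (11) now gives at least $e^{(\psi-\varepsilon-o(1))n^3}$ stable repertoires.

Adding a cell with update $x_0\mapsto\sigma(2x_0)$ preserves strict stability on the facet $x_0=1$. Such cells let us reach every larger size and remove the input. Letting $\varepsilon\to0$ and then $L\to\infty$ completes the proof. $\diamondsuit$
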